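\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}
\def\Re{\mathbb{R}}
\def\Sph{\mathbb{S}}
\def\Expect{{\sf E}}
\def\Prob{{\sf P}}
\def\Qrob{{\sf Q}}
\def\clA{{\cal A}}
\def\clD{{\cal D}}
\def\clM{{\cal M}}
\def\clT{{\cal T}}
\def\clZ{{\cal Z}}
\def\Sec#1{Sec.~\ref{#1}}
\def\qed{\nobreak\hfill\mbox{\rule[0pt]{1.3ex}{1.3ex}}}

\title{\LARGE \bf
The Optimal Slip Rate in Isotropic Phase and Attitude Filtering\\ with Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A filter on $SO(2)$ or $SO(3)$ occasionally slips: its error makes a full turn, and the unwrapped phase or the sign of the quaternion is lost. The slip rate of the phase-locked loop has been known since 1963. This paper determines the smallest slip rate that any estimator, causal or not, can achieve. The setting is Brownian motion on either group, observed through its matrix entries, with isotropic noise, in the small noise limit. The optimal rate is that of the steady-state extended Kalman filter (EKF) times an explicit constant, equal to $0.770\ldots$ on $SO(2)$ and $0.653\ldots$ on $SO(3)$. Exact nonlinear filtering therefore lengthens the time in lock by about 30\% and 53\%, respectively, and does not improve its exponent. A single particle of an exact feedback particle filter on the covering group slips at $\pi/2$ times the optimal rate. The results are proved on real projective spaces of every dimension.
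\end{abstract}

\section{Introduction}
\label{sec:intro}

Two standard problems of filtering on Lie groups are phase tracking on $SO(2)$ and attitude estimation on $SO(3)$. Each has a simple solution of extended Kalman filter (EKF) type: the phase-locked loop \cite{viterbi}, and the complementary or invariant filter \cite{mahony,barrau}. The exact nonlinear filter is far more expensive. Zhang, Taghvaei and Mehta \cite{ztm} realize it on matrix Lie groups by a feedback particle filter (FPF) \cite{ymm}. They write the filter in phase and quaternion coordinates, and leave its comparison with the EKF for later work.

\smallskip

This paper asks how much can be gained by exact filtering. When the noise is small, the EKF is already efficient to first order for local errors \cite{picard}. Its characteristic failure is topological. Neither group is simply connected, and the error occasionally travels around a noncontractible loop. After such a {\em slip} the estimate is again accurate on the group, but the phase is off by $2\pi$, or the quaternion has the wrong sign. Later observations cannot reveal this.

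The model studied here is isotropic Brownian motion, with all matrix entries observed in isotropic white noise. All results concern the limit of small noise.

\medskip

There are three contributions.

\smallskip

\noindent {$\bullet$ \bf The optimal slip rate.}
The least slip rate over all estimators is found, including its prefactor. It equals $\rho$ times the rate of the EKF, where
\[
 \rho_{SO(2)}=\Big(\frac{2}{\pi}\sin\frac{\pi(\sqrt5-1)}{2}\Big)^{1/2},\quad
 \rho_{SO(3)}=\frac{8}{3\pi}\,\rho_{SO(2)}.
\]
The lower bound applies to smoothers, and a causal filter attains it.

\smallskip

\noindent {$\bullet$ \bf The time to lose lock.}
When lock is checked on a suitable time grid, the optimal time to the first slip is asymptotically exponential with this rate. On $SO(2)$ this is the counterpart, for the optimal filter, of Viterbi's formula for the loop.

\smallskip

\noindent {$\bullet$ \bf Exact particle filters.}
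A sample from the posterior on the covering group slips at $\pi/2$ times the optimal rate. On both groups, one particle of an exact FPF is therefore worse than the EKF, while the majority vote of the mean-field ensemble is optimal.

\medskip

The comparison of the optimal phase filter with the loop is an old problem. Viterbi \cite{viterbi} computed the mean slip time of the first-order loop, and Bobrovsky and Schuss \cite{bobrovsky} treated the second-order loop by singular perturbations. Numerical versions of the optimal filter were compared with the loop in \cite{bucy,willsky}, and lock times of particle filters were simulated in \cite{fischler}. The monograph \cite{schuss} develops formal asymptotics for loss of lock, including for minimum noise energy estimators. Simulations comparing attitude filters appear in \cite{ztm2}. Large deviation methods for filters go back to \cite{hijab}; they do not resolve prefactors. The error of a loop is a finite-dimensional diffusion, whereas the estimation algebra on a closed manifold is infinite-dimensional \cite{ksy}. To our knowledge, the sharp slip rate of the optimal filter was not known on either group.

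The proof uses several classical ideas: side information for lower bounds \cite{forney}, completion of squares in an action \cite{bogomolny}, Laplace's method on Wiener space \cite{benarous}, collective coordinates for instantons \cite{coleman}, and the Gelfand--Yaglom formula \cite{gy}.

\smallskip

Notation is fixed in \Sec{sec:prelim}, and the problem is stated in \Sec{sec:problem}. \Sec{sec:main} contains the main results and the propositions behind them. \Sec{sec:examples} specializes to $SO(2)$ and $SO(3)$. The proofs are collected in the appendix.

\section{Preliminaries}
\label{sec:prelim}

Let $\Sph^d$ be the unit sphere in $\Re^{d+1}$, $d\ge1$, with coordinates $x_0,\dots,x_d$ in an orthonormal basis $e_0,\dots,e_d$. Put $\Pi(x)=I-xx^T$. Identifying $x$ with $-x$ gives the real projective space. For $d=1$ this is $SO(2)$, with $x=(\cos\frac\theta2,\sin\frac\theta2)$. For $d=3$ it is $SO(3)$, with $x$ the unit quaternion.

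A {\em symmetric Wiener process} $W$ is a symmetric matrix whose entries on and above the diagonal are independent Wiener processes, of variance $2t$ on the diagonal and $t$ off it. Its law is invariant under orthogonal conjugation. Adding a bounded drift $M$ multiplies its law by
\begin{equation}
 \exp\Big(\frac12\int\Tr(M\ud W)-\frac14\int\Tr(M^2)\ud t\Big).
 \label{eq:girsanov}
\end{equation}

The following functions describe a slip:
\begin{gather*}
 a(t)=\arctan e^t,\qquad C=\cos a,\qquad S=\sin a,\\
 s=\sin 2a=\sech t,\qquad c=\cos 2a=-\tanh t .
\end{gather*}
They satisfy $a'=s/2$, $s'=sc$, $S'=C^2S$, $C'=-S^2C$ and $\int_{\Re}s^2=2$. Define
\[
 U(x)=\tfrac12(1-x_0^2),\qquad F(x)=\operatorname{grad}U=-x_0(e_0-x_0x).
\]
For each unit vector $n\perp e_0$, the curve $Ce_0+Sn$ is an integral curve of $F$. The supremum norm of a path is written $\|\cdot\|$.

\section{The Filtering Problem on the Covering Space}
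\label{sec:problem}

\subsection{Problem statement}

The signal $X_t\in\Sph^d$ and the observation $Z_t$ satisfy
\begin{subequations}
\label{eq:model}
\begin{align}
 \ud X_t&=\delta\,\Pi(X_t)\circ\ud B_t,\\
 \ud Z_t&=X_tX_t^T\ud t+\delta\ud W_t .
\end{align}
\end{subequations}
Here $B$ is a standard Wiener process in $\Re^{d+1}$, $W$ is an independent symmetric Wiener process, and $X_0$ is known. The sensor does not distinguish $X_t$ from $-X_t$, so the sign must be tracked by continuity.

An {\em estimator} of $X_t$ is a unit vector $\check X_t$ that is a function of the whole observation path and, possibly, of independent randomization. It is {\em wrong} if $\check X_t\cdot X_t\le0$. The aim is to minimize the probability of being wrong. All limits are taken as $\delta\to0$ with $d$ fixed.

\subsection{The filters}

The steady-state EKF is the It\^o equation
\begin{equation}
 \ud\hat X_t=\Pi(\hat X_t)\ud Z_t\,\hat X_t-\tfrac d2\delta^2\hat X_t\ud t,
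 \qquad \hat X_0=X_0 .
 \label{eq:ekf}
\end{equation}
For general $d$ it is a continuous-time form of Oja's rule \cite{oja}. The {\em overlap} $r_t=X_t\cdot\hat X_t$ is a diffusion with generator
\begin{equation}
 (1-r^2)\big(\delta^2\partial_r^2+r\partial_r\big)-d\,\delta^2 r\partial_r .
 \label{eq:overlap}
\end{equation}
Its first zero is denoted by $\tau$.

The exact filter is the conditional law $\pi_t^*$ of $X_t$ given $(Z_u)_{u\le t}$. A {\em posterior sample} $X_t^i$ has law $\pi^*_t$ and is independent of $X_t$, conditionally on these observations. A particle of an exact mean-field FPF on the group $\Sph^1$ or $\Sph^3$ is a posterior sample. No other property of the FPF is used.

\section{The Optimal Slip Rate}
\label{sec:main}

\subsection{Main results}

Let $|\Sph^{d-1}|$ be the area of the sphere, with $|\Sph^0|=2$. Set
\begin{align}
 \lambda&=|\Sph^{d-1}|\,(2\pi)^{-\frac{d+1}2}\,\delta^{1-d}\,e^{-1/(2\delta^2)},
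 \label{eq:lambda}\\
 \rho&=\Big(\frac{2}{\pi}\sin\frac{\pi(\sqrt5-1)}{2}\Big)^{\frac12}
 \Big(\frac{8}{3\pi}\Big)^{\frac{d-1}2}.
 \label{eq:rho}
\end{align}
A sign that flips at rate $\mu$ is wrong at time $H$ with probability $\frac12(1-e^{-2\mu H})$. The next theorem therefore identifies three slip rates: $\lambda$, $\rho\lambda$ and $\frac\pi2\rho\lambda$.

\medskip

\begin{theorem}
\label{thm:main}
Consider the model \eqref{eq:model}. Fix $t>0$ and let $H=t/\lambda$. As $\delta\to0$:
\begin{enumerate}
\item[(i)] The EKF satisfies
\[ \Prob(\hat X_H\cdot X_H\le0)\to\tfrac12(1-e^{-2t}). \]
\item[(ii)] The infimum over all estimators satisfies
\[ \inf\Prob(\check X_H\cdot X_H\le0)\to\tfrac12(1-e^{-2\rho t}). \]
The limit is attained by choosing whichever of $\pm\hat X_H$ has more mass under $\pi_H^*$ in its hemisphere.
\item[(iii)] A posterior sample satisfies
\[ \Prob(X^i_H\cdot X_H\le0)\to\tfrac12(1-e^{-\pi\rho t}), \]
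and the minimum mean-square error for $X_H$ tends to $1-e^{-\pi\rho t}$. \qed
\end{enumerate}
\end{theorem}

\medskip

Part (i) is the classical Kramers--Viterbi calculation and is included for comparison. The second theorem concerns the first slip.

\medskip

\begin{theorem}
\label{thm:lock}
Consider the model \eqref{eq:model}, and let $D$ satisfy $D/\log^4(1/\delta)\to\infty$ and $\lambda D\to0$. Fix $t>0$. The supremum, over all estimators, of the probability of being wrong at none of the times $D,2D,\dots$ up to $t/\lambda$ tends to $e^{-\rho t}$. A causal estimator attains this limit. For $d=1$ the same holds for estimators $\check\theta$ of the unwrapped phase $\theta\in\Re$, when wrong means $|\check\theta-\theta|\ge\pi$. \qed
\end{theorem}

\medskip

Both theorems are proved in Appendix~\ref{apdx:thm}.

\subsection{Reduction to one window}

Put
\[
 b=\log^2(1/\delta),\qquad \kappa=\delta^{-1/100},
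\]
and let $T$ be any length with $T/b^2\to1$. A quantity is {\em negligible} if it is $O(\delta^m e^{-1/(2\delta^2)})$ for every $m$.

The {\em window experiment} is \eqref{eq:model}--\eqref{eq:ekf} on $[0,T]$ with a different initial condition: $\hat X_0=e_0$, and $X_0$ has density proportional to $e^{-U/\delta^2}$ on the hemisphere $x_0>0$. Then $|r|$ is stationary. The unknown is $\chi=\sign r_T$, and two kinds of data are considered:
\[
 \clZ=\sigma(Z_t:t\le T),\qquad \clZ'=\clZ\vee\sigma(X_0,\,X_TX_T^T).
\]
Let $\Psi_1(p,q)=\min(p,q)$ and $\Psi_2(p,q)=2pq/(p+q)$. Both functions are symmetric, nondecreasing, concave, Lipschitz and homogeneous of degree one. For a $\sigma$-field $\cal G$, define
\[
 R_i({\cal G})=\Expect\,\Psi_i\big(\Prob(\chi=1|{\cal G}),\,\Prob(\chi=-1|{\cal G})\big).
\]
Thus $R_1$ is the error probability of the best decision, and $R_2$ is that of a posterior sample. By concavity, $R_i(\clZ')\le R_i(\clZ)$.

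\medskip

\begin{proposition}
\label{prop:window}
Let $\mu_1=1$ and $\mu_2=\pi/2$. For $i=1,2$, both $R_i(\clZ)$ and $R_i(\clZ')$ equal $(1+o(1))\,\mu_i\rho\lambda T$. \qed
\end{proposition}

\medskip

This is deduced in Appendix~\ref{apdx:window} from the three propositions below. They all refer to the window experiment.

\subsection{Ambiguous observations}

A {\em label} $\iota=(\sigma,n)$ consists of a time $\sigma\in[b,T-b]$ and a unit vector $n\perp e_0$. Given a label, take $e_1=n$, and evaluate $a,C,S,s,c$ at $t-\sigma$. Define
\[
 \bar x^\pm=Ce_0\pm Se_1,\qquad z=C^2e_0e_0^T+S^2e_1e_1^T .
\]
The two paths $\bar x^\pm$ start together and end at opposite points. The record $\dot Z=z$ is explained equally well by either. Write
\[
 N_t=\frac1\delta\Big(Z_t-\int_0^tz\Big),\qquad L=\frac1\delta\int_0^Ts\ud N_{01},
\]
and define the events
\begin{align*}
 \clM_\iota(y)&=\{\|N\|\le y,\ |L|\le y^2\},\\
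 \clT^\pm&=\{\|X-\bar x^\pm\|\le\delta\kappa^3\}.
\end{align*}
Let $\clA\in\clZ$ be the event that, for some label with $\sigma\in[b+1,T-b-1]$, the event $\clM_\iota(\kappa)$ occurs and $|n\cdot\hat X_T|\ge\delta^{1/2}$. All estimates below are uniform in the label.

\medskip

\begin{proposition}
\label{prop:local}
(i) $\Prob(\{\tau\le T\}\setminus\clA)=o(\lambda T)$.

(ii) $\Prob\big(\clM_\iota(\kappa^2)\setminus(\clT^+\cup\clT^-)\big)$ is negligible. \qed
\end{proposition}

\medskip

So the EKF slips essentially only on ambiguous records, and on such records only two explanations compete. Their likelihoods split into $d$ scalar channels, listed in Table~\ref{tab:channels}. The noises $N_j^e$ and $N_j^o$ are even and odd, respectively, under $e_1\mapsto-e_1$.

\begin{table}[h]
\caption{Fluctuation channels}
\label{tab:channels}
\centering
\begin{tabular}{c|c|c|c|c|c}
\hline
 & $N_j^e$ & $N_j^o$ & $\alpha_j$ & $\beta_j$ & $V_j$\\ \hline
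$j=1$ & $(N_{00}-N_{11})/2$ & $N_{01}$ & $-s$ & $c$ & $1-s^2$\\
$j\ge2$ & $N_{0j}$ & $N_{1j}$ & $C$ & $S$ & $1-\frac34s^2$\\
\hline
\end{tabular}
\end{table}

Let $\Expect_u$ denote expectation over a scalar Wiener process $u$ with standard normal initial value. Define
\begin{multline}
 p^\pm(N)=e^{-\frac1{2\delta^2}\pm\frac L2}\prod_{j=1}^d\Expect_u
 \exp\Big(-\frac12\int_0^TV_ju^2\ud t\\
 +\int_0^Tu\,(\alpha_j\ud N^e_j\pm\beta_j\ud N_j^o)\Big).
 \label{eq:ppm}
\end{multline}
For fixed $N$, the last integral is defined by parts. Let $\Prob^0$ be the law under which $N$ is a symmetric Wiener process.

On $\clT^\pm$, let $\delta v\in\Re^{2d}$ list the components of $X_0$ orthogonal to $e_0$ and those of $\pm X_T$ orthogonal to $e_1$. Let $f^\pm(N,v)$ be the density of $\Prob(\ud N,\ud v;\clT^\pm)$ with respect to $\Prob^0(\ud N)\ud v$.

\medskip

\begin{proposition}
\label{prop:laplace}
There are probability densities $g_N$ on $\Re^{2d}$, the same for both signs, such that on $\clM_\iota(\kappa^2)$
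\[
 f^\pm(N,v)=(1+o(1))\,p^\pm(N)\,g_N(v)+e^\pm(N,v).
\]
The $o(1)$ is uniform, and the integral of $|e^\pm|$ is negligible. \qed
\end{proposition}

\medskip

It remains to count each ambiguous record once. Fix a smooth compactly supported function $k$ with $\int ks^2=2$ and $\int kS^2=1$, also evaluated at $t-\sigma$. Put
\begin{align*}
 \xi_\iota&=\Big(\int k\ud N_1^e,\ \int k\ud N_2^o,\ \dots,\ \int k\ud N_d^o\Big),\\
 w_\iota&=\tfrac12(2\pi\delta^2)^{-d/2}\,e^{-|\xi_\iota|^2/2}\,1_{\clM_\iota(\kappa^2)} .
\end{align*}
Labels carry the measure $\ud\iota=\ud\sigma\ud n$, where $\ud n$ is area on $\Sph^{d-1}$.

\medskip

\begin{proposition}
\label{prop:integral}
(i) Uniformly in the record, $\int w_\iota\ud\iota\le1+o(1)$. On $\clA$, $\int w_\iota\ud\iota=1+o(1)$.

(ii) $\Expect^0[w_\iota\Psi_i(p^+,p^-)]=(1+o(1))\,\mu_i\rho\lambda/|\Sph^{d-1}|$. \qed
\end{proposition}

\section{Examples}
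\label{sec:examples}

In both examples $\epsilon=4\delta^2$. Unequal intensities of process and observation noise reduce to the forms below by rescaling time. A known angular velocity is removed by a known time-dependent rotation.

\subsection{Phase tracking on $SO(2)$}

For $d=1$, the trace of $Z$ carries no information. With $Y^1=Z_{00}-Z_{11}$ and $Y^2=2Z_{01}$, the model is
\[
 \ud\theta_t=\sqrt\epsilon\ud B_t,\qquad
 \ud Y_t=(\cos\theta_t,\sin\theta_t)\ud t+\sqrt\epsilon\ud W_t,
\]
where $B$ and $W$ are now standard. The filter \eqref{eq:ekf} is the first-order loop
\[
 \ud\hat\theta_t=\cos\hat\theta_t\ud Y_t^2-\sin\hat\theta_t\ud Y^1_t .
\]
Its mean slip time is asymptotic to $1/\lambda=\pi e^{2/\epsilon}$ \cite{viterbi}. By Theorem~\ref{thm:lock}, the optimal time to the first slip is asymptotically exponential with time constant
\[
 \frac1{\rho\lambda}=1.298\ldots\times\pi e^{2/\epsilon}.
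\]
The loop would match this if its signal-to-noise ratio $1/\epsilon$ were raised by the additive constant $\frac12\log(1/\rho)\approx0.13$. In decibels, the advantage of the optimal filter tends to zero.

\subsection{Attitude estimation on $SO(3)$}

Rotation matrices $R,R'$ with quaternions $x,x'$ satisfy $\Tr(R^TR')=4(x\cdot x')^2-1$. Hence $R/2$ is the image of $xx^T-I/4$ under a linear isometry, and the model with $d=3$ is
\[
 \ud R_t=\sqrt\epsilon\sum_{j=1}^3R_tE_j\circ\ud B^j_t,\quad
 \ud Y_t=R_t\ud t+\sqrt{2\epsilon}\ud W_t .
\]
Here $E_1,E_2,E_3$ generate the rotations about the coordinate axes, and $W$ has nine independent standard entries. This describes three orthogonal vector measurements of equal quality. The filter \eqref{eq:ekf} is the complementary filter of \cite{mahony} with the Kalman gain, and
\[
 \frac1\lambda=\frac{\pi\epsilon}4e^{2/\epsilon},\qquad
 \frac1{\rho\lambda}=1.529\ldots\times\frac{\pi\epsilon}4e^{2/\epsilon}.
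\]

\begin{table}[h]
\caption{Limiting slip rates relative to the EKF}
\centering
\begin{tabular}{c|c|c|c}
\hline
 & EKF & optimal & one posterior sample\\ \hline
$SO(2)$ & $1$ & $0.770$ & $1.210$\\
$SO(3)$ & $1$ & $0.654$ & $1.027$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
The statements about the FPF require exactness on the covering group. A finite ensemble with an approximate gain, such as the Galerkin gain of \cite{ztm}, is subject to the lower bound in Theorem~\ref{thm:main}(ii). It is not claimed to attain that bound. \qed
\end{remark}

\section{Conclusions}

For the isotropic Brownian models on $SO(2)$ and $SO(3)$, the least possible slip rate was determined in the small noise limit. The EKF has the optimal exponent and the optimal power of the noise level, and it misses the optimum by the constant \eqref{eq:rho}. On projective spaces, the limiting advantage $1/\rho$ of exact filtering grows exponentially with the dimension.

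The proof relies on isotropy. It does not cover unequal sensors, scalar observations, or models with a drifting frequency or gyroscope bias.

\appendix

Throughout, $K$ is a constant that depends only on $d$ and $k$, and may change between occurrences. We write $A\lesssim B$ for $|A|\le T^KB$. Note that $e^{-b}$ is smaller than every power of $\delta$, and that $T^K$ is smaller than every positive power of $\kappa$.

\subsection{Three auxiliary facts}

\begin{lemma}
\label{lem:overlap}
The overlap has the following properties.
\begin{enumerate}
\item[(i)] From $r_0=1$, $2\lambda\tau$ converges in law to a standard exponential variable.
\item[(ii)] If $|r|$ is stationary, it vanishes somewhere in a given interval of length $t$ with probability at most $K\lambda(1+t)$.
\item[(iii)] From $r_0=0$, $\sup_{t\ge b}\Prob(|r_t|\le\delta^{1/3})\to0$.
\item[(iv)] The spectral gap of $|r|$ is at least $\delta^2/K$.
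\end{enumerate}
\end{lemma}

{\em Proof.} The angle $\arccos|r|\in[0,\pi/2]$ is reversible. Its invariant density is proportional to
\[ m(y)=\sin^{d-1}y\;e^{-\sin^2y/(2\delta^2)}, \]
and its Dirichlet form is ${\cal E}(f)=\delta^2\int f'^2m/\int m$.

(i) From the angle $y_0$, the occupation measure before $\tau$ is $\delta^{-2}m(y)\big(\int_{y\vee y_0}^{\pi/2}m^{-1}\big)\ud y$. By Laplace's method its mass is $(1+o(1))/(2\lambda)$, uniformly for $y_0\le\pi/4$, and the mass decreases in $y_0$. The part on $[\pi/4,\pi/2]$ is $o(1/\lambda)$. Kac's moment formula and induction give $\Expect(2\lambda\tau)^j\to j!$.

(ii) Take $f(y)=\min(1,(\pi/2-y)/\delta)$. The spectral theorem for the killed semigroup bounds the probability by $2t{\cal E}(f)+2\|1-f\|_{L^2}^2$. Both ${\cal E}(f)$ and $\|1-f\|^2_{L^2}$ are $O(\lambda)$.

(iii) The function $f=(\delta^2+r^2)^{-1/4}$ satisfies $\delta^2f''+rf'\le-f/8$. So \eqref{eq:overlap} applied to $f$ is at most $1-f/16$, and $\Expect f(r_t)\le K$ for $t\ge b$. Apply Markov's inequality.

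(iv) The density $m$ is unimodal. If $y_*$ is its mode, the Cauchy--Schwarz inequality gives $\int(f-f(y_*))^2m\le(\pi/2)^2\int f'^2m$. \qed

\medskip

\begin{lemma}
\label{lem:stable}
Let $\bar x=Ce_0+Sn$ have any center $\sigma\in\Re$. On an interval of length at most $T$, let a continuous path $x$ in $\Sph^d$ satisfy
\[
 x_t=\bar x_{t_*}+\int_{t_*}^tF(x)+\zeta_t,\qquad\|\zeta\|\le\eta .
\]
If $t_*\ge\sigma-1$, then $|x_t-\bar x_t|\lesssim\eta$ for $t\ge t_*$. If $t_*\le\sigma+1$, the same holds for $t\le t_*$.
\end{lemma}

{\em Proof.} Extend $F$ homogeneously of degree one. Its flow sends $(x_0,x_\perp)$ to $(e^{-t}x_0,x_\perp)$, rescaled to the original length. The derivative of the flow is bounded in forward time where $|x_\perp|$ is bounded below, and in backward time where $|x_0|$ is. The difference $h=x-\zeta-\bar x$ solves $\dot h=\partial F(\bar x)h+O(\eta+|h|^2)$ with $h_{t_*}=0$. Hence $\|h\|\le KT(\eta+\|h\|^2)$ on the stated ranges. A continuity argument concludes when $\eta\le1/(KT^2)$. For larger $\eta$ the claim is trivial. \qed

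\medskip

{\em Gaussian integrals.} Center time at $\sigma$, so that the window is $[-t_1,t_2]$ with $t_1,t_2\ge b$ and $t_1+t_2=T$. For a bounded potential $V$, put
\[
 Q_V(u)=u(-t_1)^2+\int(u'^2+Vu^2).
\]
Let $\phi_-$ and $\phi_+$ solve $\phi''=V\phi$ with
\[
 \phi_-(-t_1)=\phi_-'(-t_1)=1,\qquad \phi_+(t_2)=1,\ \ \phi_+'(t_2)=0 .
\]
The Gelfand--Yaglom formula \cite{gy} states that the Fredholm determinant of $Q_V$ relative to $Q_0$ is the Wronskian
\[
 \clD(V)=\phi_-'\phi_+-\phi_-\phi_+'=\phi_-'(t_2).
\]
If $Q_V$ is positive definite, then $\Expect_ue^{-\frac12\int Vu^2}=\clD(V)^{-1/2}$. The correspondingly weighted law of $u$ has covariance
\[
 G(t,t')=\phi_-(t\wedge t')\,\phi_+(t\vee t')/\clD(V).
\]

For $V=1-\nu(\nu+1)s^2$ with $0<\nu<1$, the solution asymptotic to $e^t$ at $-\infty$ is $e^t\,{}_2F_1(-\nu,\nu+1;2;S^2)$. Gauss's summation formula gives
\begin{equation}
 e^{-T}\clD(V)\to\frac1{\Gamma(2+\nu)\Gamma(1-\nu)}=\frac{\sin\pi\nu}{\pi\nu(\nu+1)} .
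 \label{eq:PT}
\end{equation}
Here $\nu=(\sqrt5-1)/2$ for $V_1$, and $\nu=1/2$ for $V_j$ with $j\ge2$. For these potentials $|G|+|\partial_tG|\le Ke^{-|t-t'|}$.

\subsection{Proof of Proposition \ref{prop:local}(i)}

Define a law $\Qrob$ as follows. The point $X_0$ is uniform on the hemisphere. Until time $\tau$, the signal has the additional drift $-r(\hat X-rX)$, and the drift of $Z$ is replaced by
\[
 \tilde z=r^2\hat X\hat X^T+(X-r\hat X)(X-r\hat X)^T .
\]
After $\tau$ the dynamics are unchanged. Since $\tilde z\hat X=r^2\hat X$, the process $\hat X$ is a spherical Brownian motion until $\tau$. Girsanov's theorem and It\^o's formula for $r^2$ give, on $\{\tau\le T\}$,
\begin{equation}
 \frac{\ud\Prob}{\ud\Qrob}\le K\delta^{-d}e^{-\frac1{2\delta^2}}
 \exp\int_0^\tau\big((d+1)r_t^2-1\big)\ud t .
 \label{eq:PQ}
\end{equation}
Indeed, the dynamics contribute the last factor and $e^{(r_\tau^2-r_0^2)/(2\delta^2)}$. The initial law contributes at most $K\delta^{-d}e^{(r_0^2-1)/(2\delta^2)}$.

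Put $\eta=\delta\kappa^{1/4}$, and let $\tilde W$ be the observation noise under $\Qrob$. By the exponential martingale inequality, the following hold outside an event of $\Qrob$-probability $e^{-\kappa^{1/3}}$. The martingale parts of $X$, $Z$ and $\hat X$ are bounded by $\eta$, and for $t\le\tau$,
\begin{equation}
 |\hat X_t-e_0|\lesssim\eta,\qquad |\Pi(e_0)(\hat X_t-\delta\tilde W_te_0)|\lesssim\eta^2 .
 \label{eq:hatX}
\end{equation}
By \eqref{eq:PQ}, the exceptional part of $\{\tau\le T\}$ is negligible under $\Prob$, and we discard it.

{\em The signal.} If $e_0\cdot X_0>2^{-1/2}$, let $\sigma<\tau$ be the first time at which $e_0\cdot X=2^{-1/2}$, and choose $n$ so that $X_\sigma=\bar x^+_\sigma$. Otherwise choose $\sigma\le0$ and $n$ so that $X_0=\bar x_0^+$. Lemma~\ref{lem:stable} gives $|X-\bar x^+|\lesssim\eta$ on $[0,\tau]$.

By Lemma~\ref{lem:overlap}(ii), the events $\tau\le(d+2)b$ and $T-b-1\le\tau\le T$ have probability $O(\lambda b)=o(\lambda T)$. Discard them too. Since $|r-C|\lesssim\eta$, the integral in \eqref{eq:PQ} is at most $(d+1)\max(\sigma,0)+K-\tau$. If $\sigma<b+1$, this is at most $K-b$, so that case is negligible. Thus $\sigma\in[b+1,T-b-1]$.

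Since $r_\tau=0$, both $C$ and $s$ are $\lesssim\eta$ from time $\tau$ on. Therefore $\|X-\bar x^+\|\lesssim\eta$ on the whole window. The drift of $Z$ differs from $z$ by $\lesssim\eta$ both before and after $\tau$. Hence $\|N\|\lesssim\kappa^{1/4}$.

{\em The statistic $L$.} Let $h=n\cdot\hat X$. Before $\tau$, the identity $\tilde z\hat X=r^2\hat X$ gives
\[
 n^T\tilde ze_0=r^2h-n^T\tilde z(\hat X-e_0),
\]
which differs from $(C^2-S^2)h=ch$ by $\lesssim\eta^2$. Together with \eqref{eq:hatX}, this yields
\[
 \Big|Z_{01}(t)-h_t-\int_0^tch\Big|\lesssim\eta^2,\qquad t\le\tau .
\]
Integrate by parts and use $s'=sc$. It follows that $\int_0^\tau s\ud Z_{01}$ differs from $(sh)(\tau)$ by $\lesssim\eta^2$, and $(sh)(\tau)\lesssim\eta^2$. After $\tau$ we have $Z_{01}=\delta N_{01}\lesssim\eta$ and $s\lesssim\eta$, so the rest of the integral is also $\lesssim\eta^2$. Thus $L\lesssim\kappa^{1/2}$, and $\clM_\iota(\kappa)$ occurs.

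Finally, $|n\cdot\hat X_T|\ge|r_T|-\delta\kappa$. By Lemma~\ref{lem:overlap}(ii), (iii) and the strong Markov property, the event $\{\tau\le T-b,\ |r_T|\le\delta^{1/3}\}$ has probability $o(\lambda T)$. \qed

\subsection{Proof of Proposition \ref{prop:local}(ii)}

Let $\Delta=xx^T-z$. Direct expansion gives
\begin{equation}
 \tfrac14\Tr\Delta^2=\tfrac12|F|^2+J,\quad
 J=\tfrac12(x_0^2-C^2)^2+\tfrac12S^2\sum_{j\ge2}x_j^2 .
 \label{eq:sos}
\end{equation}
Put $\gamma(t)=\tanh((T-t)/2)$. Then $\gamma'=-(1-\gamma^2)/2$, $\gamma(T)=0$ and $(1-\gamma)C\le Ke^{-b}$.

Let $\Prob^1$ be the law under which $X_0$ is uniform on the hemisphere, $X$ has the additional drift $\gamma F$, and $N$ is an independent symmetric Wiener process. Use Girsanov's theorem, \eqref{eq:girsanov}, \eqref{eq:sos}, and It\^o's formula for $\gamma\,(U(X)-\frac12)$. The terms in $U(X_0)$ cancel up to $o(1)$, which leaves
\begin{multline*}
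 \log\frac{\ud\Prob}{\ud\Prob^1}=-\frac1{2\delta^2}+O(T)+\frac1{2\delta}\int\Tr(\Delta\ud N)\\
 -\frac1{\delta^2}\int\Big[J+(1-\gamma^2)\Big(\frac{x_0^2}4-\frac{x_0^4}2\Big)\Big]\ud t ,
\end{multline*}
with $x=X_t$. We have $x_0^2\ge x_0^4$ and $x_0^4\le(x_0^2-C^2)^2+2C^2$. So the bracket is at least $J/2-Ke^{-b}$.

Define $y\ge0$ by $\delta^2y^2=\int J$. Let $m$ be one plus the supremum norm of the martingale part of $X/\delta$. Its tail satisfies $\Prob^1(m>l)\le Ke^{-l^2/(KT)}$.

At some time in $[\sigma,\sigma+1]$ we have $J\le\delta^2y^2$. At that time $X$ is within $K\delta y$ of one of the four paths $\pm\bar x^\pm$. Apply Lemma~\ref{lem:stable} after the time change $t\mapsto\sigma+\int_\sigma^t\gamma$, which moves these paths by $O(e^{-b})$. For one choice of sign, this gives
\begin{equation}
 \|X-\bar x^\pm\|\lesssim\delta(m+y).
 \label{eq:dist}
\end{equation}
If the lemma selects $-\bar x^\pm$, then $e_0\cdot X_0>0$ forces $1\lesssim\delta(m+y)$, and \eqref{eq:dist} is trivial.

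Now condition on $N\in\clM_\iota(\kappa^2)$. With the same sign,
\[
 \frac1{2\delta}\int\Tr(\Delta\ud N)=\pm\frac L2
 +\frac1{2\delta}\int\Tr\big((XX^T-\bar x^\pm\bar x^{\pm T})\ud N\big).
\]
Integrate the last term by parts. By \eqref{eq:dist}, the boundary and drift terms are $\lesssim\kappa^2(m+y)$. What remains is a martingale $M$ that does not depend on the sign, with $\langle M\rangle_T\lesssim\kappa^4$. Therefore
\[
 \frac{\ud\Prob}{\ud\Prob^1}\le e^{-\frac1{2\delta^2}}
 \exp\Big(T^K(\kappa^4+\kappa^2m)-\frac{y^2}4+M_T\Big).
\]
Outside $\clT^+\cup\clT^-$, \eqref{eq:dist} gives $m+y\ge T^{-K}\kappa^3$. By H\"older's inequality, the probability in question is at most $e^{-1/(2\delta^2)}\exp(T^K\kappa^4-T^{-K}\kappa^6)$. This is negligible. \qed

\subsection{Proof of Proposition \ref{prop:laplace}}

{\em Expansion.} Consider $\clT^+$. Alter $a$ near the two ends of the window, by $O(e^{-b})$ in $C^2$, so that it equals $0$ and $\pi/2$ there. This changes the exponents below by $o(1)$. Write
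\[
 X=y_0\bar x^++y_1(-Se_0+Ce_1)+\sum_{j\ge2}y_je_j,
\]
and put $u_j=y_j/\delta$ for $j\ge1$. Take as reference the law under which $y$ is a spherical Brownian motion with noise $\delta$ and the given initial law, and $N$ is an independent symmetric Wiener process. The logarithm of the density of $\Prob$ is
\begin{multline*}
 -\frac1{\delta^2}\int a'(y_0\ud y_1-y_1\ud y_0)-\frac1{2\delta^2}\int a'^2(y_0^2+y_1^2)\ud t\\
 +\frac1{2\delta}\int\Tr(\Delta\ud N)-\frac1{4\delta^2}\int\Tr\Delta^2\ud t .
\end{multline*}
Write $u_\perp=(u_2,\dots,u_d)$. Since $y_0^2=1-\delta^2|u|^2$, the four terms are, in order,
\begin{align*}
 &\int\frac{sc\,u_1}{2\delta}\ud t,\qquad
 \int\Big(-\frac{s^2}{8\delta^2}+\frac{s^2}8|u_\perp|^2\Big)\ud t,\\
 &\frac L2+\sum_j\int u_j(\alpha_j\ud N_j^e+\beta_j\ud N^o_j),\\
 &-\int\Big(\frac{s^2}{8\delta^2}+\frac{sc\,u_1}{2\delta}+\frac{c^2}2u_1^2
 +\frac{2-s^2}4|u_\perp|^2\Big)\ud t .
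\end{align*}
The errors are It\^o integrals and time integrals whose integrands are $O(\delta\kappa^9)$ in the tube, together with boundary terms that are $o(1)$. The two terms in $sc\,u_1$ cancel. The sum is the exponent in \eqref{eq:ppm}, evaluated at $u$.

{\em Flat approximation.} Let $\tilde u$ start at $u_0$ and have as increments the last $d$ coordinates of the Wiener process driving $y$. In the tube, $u-\tilde u$ is an It\^o process with coefficients $O(\delta\kappa^3)$, and the density of $u_0$ is standard normal up to a factor $1+o(1)$.

Stop all processes on leaving the tube, and allow each stochastic integral a factor $\kappa^{10}$ over the bound on its integrand. Outside an event of reference probability $e^{-\kappa^{19}}$, we then have $\|u-\tilde u\|\le\delta^{3/4}$, and the exponent equals that of \eqref{eq:ppm} at $\tilde u$ up to $o(1)$. On the tube and on $\clM_\iota(\kappa^2)$, the true and the approximate densities both have $L^2$ norm at most $e^{-1/(2\delta^2)+\kappa^7}$. So the exceptional event is negligible for both.

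Given $N$, the weight in \eqref{eq:ppm} makes $\tilde u_j$ Gaussian. Its covariance is the kernel $G_j$ of $V_j$, and its mean is
\[
 m_j^\pm(t)=\int G_j(t,\cdot)\,(\alpha_j\ud N_j^e\pm\beta_j\ud N_j^o)\lesssim\kappa^2 .
\]
Also $p^\pm\le\exp(-\frac1{2\delta^2}+T^K\kappa^4)$. Hence the weight of $\{\|\tilde u\|>\kappa^3/2\}$ is negligible, and the tube constraint can be removed.

{\em The endpoint.} To obtain the density of $u_T$, use this coupling only up to time $T-\delta^{1/2}$. Outside an exceptional event as above, the last interval contributes $o(1)$ to the exponent, and the displacement over it is at most $\kappa^{10}\delta^{1/4}$. For such displacements the transition densities of $u$ and $\tilde u$ agree up to a factor $1+o(1)$. This follows from the short-time asymptotics of the heat kernel, because the starting points differ by at most $\delta^{3/4}$.

This proves the claim for $f^+$, with a Gaussian density $g_N^+$. Reflecting $e_1$ changes the sign of the odd noises, and proves the claim for $f^-$ with a Gaussian density $g_N^-$.

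It remains to compare $g_N^+$ and $g_N^-$. The same $v$ corresponds in the two tubes to the same endpoint values of $u$, apart from these sign changes: $u_1$ at both ends, and $u_j$, $j\ge2$, at time $T$. Now $\alpha_1$ is exponentially small near both ends. For $j\ge2$, so is $\beta_j$ near time $0$, and so is $\alpha_j$ near time $T$. By the decay of $G_j$, the means $m_j^\pm$ undergo exactly the same sign changes, up to $O(\kappa^2e^{-b/2})$. The covariance between the two ends is $O(e^{-T})$. Thus $g_N^-/g_N^+\to1$ uniformly on $|v|\le2\kappa^3$, and the weight of the remaining $v$ is negligible. \qed

\subsection{Proof of Proposition \ref{prop:integral}}

(i) Suppose $\clM_{\iota_0}(\kappa^2)$ occurs, with $\iota_0=(\sigma_0,n_0)$. Then $w_\iota\ne0$ forces $\iota$ to be within $K\delta\kappa^2$ of $(\sigma_0,n_0)$ or $(\sigma_0,-n_0)$. The two neighborhoods contribute equally.

Substitute $Z=\int z_{\iota_0}+\delta N$ in the map $\iota\mapsto\delta\xi_\iota$, using a smooth local choice of $e_2,\dots,e_d$. The first part vanishes at $\iota_0$. Its differential there is an isometry, because $\int kc'/2=-1$ and $\int kS^2=1$. After integration by parts, the second part has $C^1$ norm at most $K\delta\|N\|$. A change of variables from $\iota$ to $\xi_\iota$ gives the upper bound.

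On $\clA$ we may assume $\clM_{\iota_0}(\kappa)$. A ball of radius $K\delta\kappa$ about $\iota_0$ then covers $\{|\xi|\le\kappa\}$. For labels in this ball $\|N\|\lesssim\kappa$. Also $L\lesssim\kappa^2$, because $z_{\iota_0}e_0$ is parallel to $e_0$. So the indicator in $w_\iota$ equals one there, which gives the equality.

\smallskip

(ii) Let $\ell=\log(p^+/p^-)$. By homogeneity,
\[
 \Psi_i(p^+,p^-)=\sqrt{p^+p^-}\;\Phi_i(\ell),
\]
where $\Phi_1(\ell)=e^{-|\ell|/2}$ and $\Phi_2(\ell)=\sech(\ell/2)$. Note that $\int\Phi_i=4\mu_i$.

Each expectation in \eqref{eq:ppm} is $\clD(V_j)^{-1/2}$ times the exponential of a quadratic form in the noises. The cross terms between even and odd noises cancel in $p^+p^-$. Hence
\begin{multline}
 \sqrt{p^+p^-}=e^{-\frac1{2\delta^2}}\prod_j\clD(V_j)^{\frac12}\;
 \Expect_ue^{\int u\alpha_j\ud N_j^e-\frac12\int V_ju^2}\\
 \times\Expect_ue^{\int u\beta_j\ud N_j^o-\frac12\int V_ju^2}.
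 \label{eq:geo}
\end{multline}
Let $\Prob^*$ be the Gaussian law proportional to $e^{-|\xi_\iota|^2/2}\sqrt{p^+p^-}\ud\Prob^0$. We show that it is well defined, compute its normalizing constant, and then compute $\Expect^*\Phi_i(\ell)$.

{\em Integration over the noise.} The $2d$ noises are independent standard Wiener processes under $\Prob^0$. Consider one of them, with coefficient $\omega\in\{\alpha_j,\beta_j\}$. Integrating it out replaces $V_j$ by $\tilde V=V_j-\omega^2$.

Call the noise {\em pinned} if it appears in $\xi_\iota$. In that case the form $Q_{\tilde V}$ gains the term $(\int k\omega u)^2/(1+\int k^2)$, and there is a further factor $(1+\int k^2)^{-1/2}$.

Provided the resulting form is positive definite, the integral over the noise and $u$ is $\tilde\clD^{-1/2}$. For an unpinned noise, $\tilde\clD=\clD(\tilde V)$. For a pinned noise, the rank-one determinant formula gives
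\begin{multline*}
 \tilde\clD=\Big(1+\int k^2\Big)\clD(\tilde V)\\
 +\iint(k\omega)(t)\,(k\omega)(t')\,\phi_-(t\wedge t')\,\phi_+(t\vee t')\ud t\ud t' .
\end{multline*}
In each case $\psi''=\tilde V\psi$ has an explicit positive solution $\psi$, shown in Table~\ref{tab:det}. The last column is computed below.

\begin{table}[h]
\caption{Reduced potentials and their determinants}
\label{tab:det}
\centering
\begin{tabular}{c|c|c|c|c}
\hline
noise & $\tilde V$ & $\psi$ & pinned & $\tilde\clD\sim$\\ \hline
$N_1^e$ & $1-2s^2$ & $s$ & yes & $e^{T}/2$\\
$N_1^o$ & $0$ & $1$ & no & $1$\\
$N_j^e$, $j\ge2$ & $S^2-\frac34s^2$ & $C$ & no & $e^{t_2}/2$\\
$N_j^o$, $j\ge2$ & $C^2-\frac34s^2$ & $S$ & yes & $e^{t_1}$\\
\hline
\end{tabular}
\end{table}

{\em Positivity.} With $h=u/\psi$,
\[
 Q_{\tilde V}(u)=\int\psi^2h'^2+\Big(1-\frac{\psi'}\psi\Big)u^2\Big|_{-t_1}+\frac{\psi'}\psi u^2\Big|_{t_2},
\]
and $|\psi'/\psi|\le1$. Set $t_0=0$ in the pinned rows. There the pinning term and the integral together control $h(t_0)^2$, since $\int k\omega\psi\ne0$. Set $t_0=-t_1$ in the other rows, where the left boundary term controls $h(t_0)^2$.

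The right boundary term is negative only for $\psi=s$ and $\psi=C$. In these cases $\psi(t_2)\to0$ and $\psi(t_2)^2\int_{t_0}^{t_2}\psi^{-2}\to\frac12$. The Cauchy--Schwarz inequality then gives
\[
 u(t_2)^2\le\tfrac23\int\psi^2h'^2+o(1)\,h(t_0)^2 .
\]
In every row $\psi(t)^2|\int_{t_0}^t\psi^{-2}|\le KT$. So each form dominates $T^{-K}\|u\|^2$. Since $\tilde V$ is bounded, each form also dominates $T^{-K}Q_0$.

Thus $\Prob^*$ is well defined. Given its $u$, each noise is a Wiener process with drift $\omega u$, reweighted by its pinning factor if it has one. Consequently $\Prob^*(\|N\|>\kappa)\le e^{-\kappa}$.

{\em Determinants.} Reduction of order gives
\begin{align*}
 \phi_-(t)&=\frac{\psi(t)}{\psi(-t_1)}\Big[1+(\psi^2-\psi\psi')(-t_1)\int_{-t_1}^t\psi^{-2}\Big],\\
 \phi_+(t)&=\frac{\psi(t)}{\psi(t_2)}\Big[1+(\psi\psi')(t_2)\int_t^{t_2}\psi^{-2}\Big].
\end{align*}
For $\psi=s$, it follows that $e^{-t_1}\phi_-\to s/2$ and $e^{-t_2}\phi_+\to s/4$ in $C^1$ on compact sets. So $\clD(\tilde V)=o(e^T)$, and $\tilde\clD\sim\frac18e^T(\int ks^2)^2=e^T/2$.

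For $\psi=S$, likewise $e^{-t_1}\phi_-\to S$ and $\phi_+\to S$. So $\tilde\clD\sim e^{t_1}(\int kS^2)^2=e^{t_1}$. For $\psi=C$, we have $C^{-2}=1+e^{2t}$, and $\tilde\clD=\phi_-'(t_2)\sim e^{t_2}/2$.

In every channel the two determinants therefore have product $\sim e^T/2$. By \eqref{eq:geo} and \eqref{eq:PT},
\begin{equation}
 e^{\frac1{2\delta^2}}\,\Expect^0\big[e^{-|\xi_\iota|^2/2}\sqrt{p^+p^-}\big]
 \sim\prod_j\big(2e^{-T}\clD(V_j)\big)^{\frac12}\to\rho .
 \label{eq:mass}
\end{equation}

{\em The likelihood ratio.} From \eqref{eq:ppm},
\[
 \ell=L+2\sum_j\iint G_j(t,t')\,(\alpha_j\ud N_j^e)(t)\,(\beta_j\ud N^o_j)(t').
\]
The noises remain independent under $\Prob^*$. By the second row of Table~\ref{tab:det}, $\ud N_1^o=cu\ud t+\ud\tilde B$, where $u$ and $\tilde B$ are independent Wiener processes. Since $sc=s'$,
\[
 \delta L=-\int s\ud u+\int s\ud\tilde B+o(1)\quad\text{in }L^2,
\]
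and its variance tends to $2\int s^2=4$.

Condition on all the noises except $N_1^o$, and suppose their norms are at most $K\kappa$. Then $\ell$ is Gaussian, with standard deviation $(2+o(1))/\delta$ and mean $\lesssim\kappa^2$. Hence
\begin{equation}
 \Expect^*\Phi_i(\ell)\sim\frac{\delta}{2\sqrt{2\pi}}\int\Phi_i=\frac{2\mu_i\delta}{\sqrt{2\pi}} .
 \label{eq:llt}
\end{equation}
On $\{\|N\|\le\kappa\}$ we have $\ell-L\lesssim\kappa^2$, so $|L|>\kappa^4$ implies $\Phi_i(\ell)\le e^{-\kappa}$. The indicator in $w_\iota$ therefore does not affect \eqref{eq:llt}. Multiply \eqref{eq:mass}, \eqref{eq:llt} and the constant in $w_\iota$, and compare with \eqref{eq:lambda}. \qed

\subsection{Proof of Proposition \ref{prop:window}}
\label{apdx:window}

By Proposition~\ref{prop:integral}(ii),
\begin{equation}
 \int\Expect^0[w_\iota\Psi_i(p^+,p^-)]\ud\iota\sim\mu_i\rho\lambda T .
 \label{eq:total}
\end{equation}
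Negligible errors stay negligible when multiplied by $w_\iota$ and integrated over labels.

{\em Lower bound.} Insert $\int w_\iota\ud\iota\le1+o(1)$ into the expectation defining $R_i(\clZ')$. Given $\clZ'$, the two values of $\chi$ correspond to the two signs of $X_T$, and the two tubes give different signs. Since $\Psi_i$ is symmetric, monotone and homogeneous,
\[
 R_i(\clZ')\ge(1-o(1))\int\Expect^0\Big[w_\iota\int\Psi_i(f^+,f^-)\ud v\Big]\ud\iota .
\]
By Proposition~\ref{prop:laplace}, the right side is asymptotic to \eqref{eq:total}.

{\em Upper bound.} The complement of $\clA$ contributes at most $2\Prob(\{\chi=-1\}\setminus\clA)$ to $R_i(\clZ)$. This is $o(\lambda T)$ by Proposition~\ref{prop:local}(i).

On $\clA$, insert $\int w_\iota\ud\iota=1+o(1)$. Where $w_\iota>0$, the proof of Proposition~\ref{prop:integral}(i) shows that $|n\cdot\hat X_T|\ge\delta^{1/2}/2$, which exceeds the radius of the tubes. So, given $Z$, the variable $\chi$ is constant on each tube, with opposite values on the two. The mass outside the tubes is negligible by Proposition~\ref{prop:local}(ii). Since $\Psi_i$ is Lipschitz, Proposition~\ref{prop:laplace} bounds the contribution of $\clA$ by $1+o(1)$ times \eqref{eq:total}.

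As $R_i(\clZ')\le R_i(\clZ)$, the proof is complete. \qed

\medskip

\begin{remark}
\label{rem:count}
For $d=1$, replace $\chi$ by the increment over the window of the integer nearest to $(\theta-\hat\theta)/2\pi$. This increment is zero unless $\tau\le T$. On $\clA$ it is constant on each tube, given $Z$. The upper bound argument therefore shows that it too can be decided from $\clZ$ with error probability at most $(1+o(1))\rho\lambda T$. \qed
\end{remark}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:lock}}
\label{apdx:thm}

By the symmetry of \eqref{eq:overlap}, $\Prob(r_H\le0)=\frac12\Prob(\tau\le H)$. So Theorem~\ref{thm:main}(i) follows from Lemma~\ref{lem:overlap}(i). Comparison with the stationary process also gives $|r_H|\to1$ in probability.

Choose $T\sim b^2$ so that $H/T$ is an integer for Theorem~\ref{thm:main}, and $D/T$ is an integer for Theorem~\ref{thm:lock}.

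\smallskip

{\em Lower bounds.} Reveal $X_{jT}X_{jT}^T$ for every $j$, in addition to the whole observation path. Choose a representative of each revealed pair $\pm X_{jT}$. The unknown sign at a grid time is then a product of relative signs, one for each earlier window.

By the Markov property and the symmetry $x\mapsto-x$, these relative signs are conditionally independent. Let $m_j$ be their conditional means. By rotation invariance the $|m_j|$ are i.i.d., with
\[
 \Expect|m_j|=1-2R_1(\clZ'),\qquad \Expect m_j^2=1-2R_2(\clZ').
\]
By Proposition~\ref{prop:window}, every estimator is wrong at time $H$ with probability at least
\[
 \tfrac12\big(1-(1-2R_1(\clZ'))^{H/T}\big)\to\tfrac12(1-e^{-2\rho t}).
\]
The mean-square error is at least $1-(1-2R_2(\clZ'))^{H/T}$, which tends to $1-e^{-\pi\rho t}$. Passing all the checks in Theorem~\ref{thm:lock} requires the right relative sign on each interval of length $D$. This has probability at most
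\[
 \Big(\tfrac12+\tfrac12(1-2R_1(\clZ'))^{D/T}\Big)^{\lfloor H/D\rfloor}\to e^{-\rho t}.
\]

\smallskip

{\em Upper bounds.} By rotation invariance, we may take $X_0$ uniformly distributed and known to the estimator. Start \eqref{eq:ekf} from a random point, placed symmetrically about $X_0$ so that $r_0>0$ and $|r|$ is stationary. The law of $(X_t,\hat X_t)$ is then rotation invariant. After a rotation and possibly a change of sign, every window is a copy of the window experiment. Use the Bayes decision in each window, breaking ties at random. Correcting the sign of $\hat X$ by these decisions gives a causal estimator.

Fix an integer $M$. Group the windows into $M$ stretches of length $\sim H/M$, separated by gaps of length $\sim\delta^{-3}$. With probability $1-o(1)$, the gaps contain no zero of $r$ and no wrong decision.

Consider a bounded functional of one stretch that is invariant under rotations and under $X\mapsto-X$. Its conditional mean given the past depends only on $|r|$ at the start of the stretch. By Lemma~\ref{lem:overlap}(iv), expectations of products of such functionals over different stretches therefore factorize, up to $o(1)$.

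By Proposition~\ref{prop:window} and the union bound, a stretch contains a wrong decision with probability at most $\rho t/M+o(1)$. Hence all decisions are right with probability at least $(1-\rho t/M)^M-o(1)$. Letting $M\to\infty$ proves Theorem~\ref{thm:lock}. For the unwrapped phase, use Remark~\ref{rem:count}. The lower bound carries over because $|\check\theta-\theta|<\pi$ implies $\check X\cdot X>0$.

In the same way, $(-1)$ to the power of the number of wrong decisions has mean at least $(1-2\rho t/M)^M-o(1)$. This gives the limit in Theorem~\ref{thm:main}(ii). The estimator just constructed is within $o(1)$, in probability, of one of $\pm\hat X_H$ for the original EKF. The posterior majority is the best choice between these two, so it attains the limit as well.

For (iii), let $\chi_i$ be the relative sign of $r$ over stretch $i$. Let $\bar m_i$ be its conditional mean, given the observation increments in the stretch and the value of $\hat X$ at its start. A conditionally independent copy of the signal gives a different $\chi_i$ with probability $\frac12(1-\Expect\bar m_i^2)$. The union bound over windows and the concavity of $\Psi_2$ then give
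\[
 \Expect[\chi_i\bar m_i]=\Expect\bar m_i^2\ge1-\pi\rho t/M-o(1).
\]
By factorization, the vector $\hat X_H\prod_i\bar m_i$ has mean-square error $1-\prod_i\Expect\bar m_i^2+o(1)$. Letting $M\to\infty$ matches the lower bound.

Finally, a posterior sample satisfies
\[
 \Expect[X_H^i\cdot X_H]=\Expect|\pi_H^*(x)|^2\to e^{-\pi\rho t}.
\]
Both $X_H^i$ and $X_H$ are close to $\pm\hat X_H$, so $|X_H^i\cdot X_H|\to1$ in probability. This proves (iii). \qed

\end{document}
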